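\documentclass[a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Optimal width of randomized neural networks]{The Optimal Width of Randomized Neural Networks for High-Dimensional Semilinear Parabolic PDEs with Analytic Nonlinearities}
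\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how wide a randomized neural network must be to approximate solutions of nonlinear PDEs in high dimensions. We consider bounded solutions, at positive times, of parabolic equations on $\R^d$ with constant non-degenerate diffusion and a nonlinearity $F(u,\nabla u)$ that is analytic along the solution, uniformly in $d$. No integrability or network structure is assumed for the initial condition. Errors are measured with respect to the uniform probability measure. On a ball of fixed radius, one draw of a shallow tanh network with small uniform weights and width polynomial in $d$ and $1/\epsilon$ approximates, with high probability, all such solutions to accuracy $\epsilon$ in $H^2$. On a cube of fixed side length, the width needed in $L^2$ is $d^{\Theta(\log^2(1/\epsilon))}$ for small $\epsilon$ and large $d$. We also resolve the range of radii between these two cases. The lower bounds hold for every random feature model, already for the Allen--Cahn equation. The upper bounds rest on a dimension-free analyticity estimate in Hilbert--Schmidt norm.
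\end{abstract}

\maketitle

\section{Introduction}

Parabolic partial differential equations (PDEs) in many variables arise in option pricing and stochastic control, where grid-based methods are out of reach. Deep neural networks can approximate the solutions of many such equations at a cost polynomial in the dimension $d$ and the inverse accuracy $1/\epsilon$, provided that the data of the PDE can themselves be approximated by networks \cite{GHJW,HJKN,MS}. In these constructions the hidden weights are tailored to the data.

\emph{Randomized neural networks (RaNNs)}, also known as random feature models or extreme learning machines \cite{RR,HZS,DS}, draw their hidden weights without looking at the problem. Only a linear output layer is fitted. De Ryck, Mishra, Shang and Wang \cite{DMSW} asked whether so simple a model can overcome the curse of dimensionality for PDEs. For tanh networks with uniform weights on the ball $B_M^d$ of radius $M$, they proved rates approaching $N^{-1/4}$ in $H^1$ and $N^{-1/10}$ in $H^2$ in terms of the width $N$. They also reported accurate computations on cubes of dimension up to $100$. Earlier, Gonon \cite{Gonon} had obtained the rate $N^{-1/2}$ for Black--Scholes type equations with integrable payoffs; see also \cite{NS}. Since then, Mehmood and Gonon \cite{MG} have proved the rate $N^{-1/2}$ in space-time Sobolev norms for functions with more than $d/2$ additional derivatives and applied it to nonlinear PDEs. Optimal and spectral rates are now known when $d$ is fixed \cite{FW,LMX,MY}.

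A dimension-independent rate does not settle the question, because the norm that multiplies it can be very large. The Sobolev bounds of \cite{DMSW} are proportional to $\norm{u}_{H^s(\R^d)}$ with $s\geq (d+1)/2$. By Fourier inversion and the Cauchy--Schwarz inequality this norm is at least $(cd)^{d/4}\norm{u}_\infty$; compare \cite{NUWZ}. Likewise, under the non-degeneracy condition of \cite{Gonon}, the $L^1$-norm of the payoff is at least $2^{d/4}\norm{u}_\infty$. For solutions of unit size, these bounds therefore say nothing at polynomial width.

In this work we find the width that such solutions require. We treat bounded solutions of semilinear equations with a nonlinearity $F(u,\nabla u)$ that is analytic uniformly in $d$ (Assumption \ref{ass:pde}). These include the heat, Black--Scholes and Allen--Cahn equations with arbitrary bounded measurable data, and viscous Hamilton--Jacobi equations with analytic Hamiltonians and arbitrary bounded Lipschitz data. The hidden weights are uniform in a ball of radius at most $\rho_0/M$, where $\rho_0$ is an absolute constant. Our contributions are the following.
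\begin{itemize}
\item In Theorem \ref{thm:reg} we prove that $|\nabla^k u(t,x)|\leq L^{k+1}k!$ at positive times. Here $|\cdot|$ is the Euclidean norm of \emph{all} $d^k$ derivatives of order $k$, and $L$ does not depend on $d$.
\item In Theorem \ref{thm:upper} we bound the error with which a single draw of the network approximates all functions with this regularity. In Theorem \ref{thm:lower} we prove matching worst-case lower bounds for every random feature model. The resulting widths (Theorem \ref{thm:width}) are listed in Table \ref{tab}. In particular, on balls of radius $M_d\leq d$ the curse of dimensionality is overcome if and only if $M_d$ is bounded. On cubes of fixed side length, the setting of the usual benchmarks, the optimal width is quasi-polynomial.
\item In Theorem \ref{thm:elm} we show, under additional Lipschitz assumptions, that on a fixed ball the network can be computed at polynomial cost by one linear least-squares solve with Monte Carlo labels.
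\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
domain & norm & accuracy & optimal width\\
\midrule
ball, $M$ fixed & $H^2$ & every $\epsilon$ & at most $(d/\epsilon)^{C}$\\
ball, $M=d^\alpha$, $0\le\alpha<\frac12$ & $H^\ell$, $\ell\le2$ & $\epsilon=d^{-\beta}$ & $\Theta\big(d^{\lfloor 2\beta/(1-2\alpha)\rfloor+\ell}\big)$\\
cube $[-h,h]^d$ & $L^2$ & $\epsilon$ small, $d\geq d_0(\epsilon)$ & $d^{\Theta(\log^2(1/\epsilon))}$\\
ball, $M=d^\alpha$, $\frac12<\alpha\leq1$ & $L^2$ & $\epsilon=d^{-3}$, $d$ large & at least $\exp(cd^{2\alpha-1})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case widths. In the second row $d\to\infty$, and $2\beta/(1-2\alpha)>1$ is not an integer.}
\label{tab}
\end{table}

Several earlier ideas are close to ours. Ghorbani et al.\ \cite{GMMM} showed that, as $d\to\infty$, random features on the sphere behave like polynomials whose degree is set by $\log N/\log d$. Hsu et al.\ \cite{HSSV} determined the width of random ReLU networks for Lipschitz functions up to polynomial factors. That a single neuron is hard for linear methods is known from \cite{YS,WL}, and the orthogonality argument behind such bounds goes back to \cite{Barron}. Gatmiry, Kelner and Lee \cite{GKL} used higher-order smoothing estimates to approximate the score of a Gaussian mixture by polynomials of low degree. Generating polynomials from small weights is classical \cite{Mhaskar}. To our knowledge, the dimension-free regularity theorem and the two-sided width bounds for nonlinear PDEs are new.

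\section{Preliminaries}\label{sec:2}

We introduce the notation (Section \ref{sec:not}), the networks (Section \ref{sec:rann}) and the PDEs (Section \ref{sec:pde}), and collect some inequalities for polynomials (Section \ref{sec:poly}).

\subsection{Notation}\label{sec:not}
Throughout, $d\geq4$ and $M\geq1$. The domain $D$ is either the ball $B_M^d=\{|x|\leq M\}$ or its inscribed cube $[-M/\sqrt d,M/\sqrt d]^d$, and $\mu$ is the uniform probability measure on $D$. For a tensor, $|\cdot|$ is the Hilbert--Schmidt norm, that is, the Euclidean norm of all its entries. We write $\norm{\cdot}$ for the norm of $L^2_\mu$ and set $\norm{v}_{H^\ell_\mu}^2=\sum_{i\leq\ell}\norm{\nabla^iv}^2$. The positive constants $c,C$ may change from line to line and never depend on $d$.

Let $\cP_k$ be the space of polynomials of degree at most $k$ on $\R^d$, with $\cP_{-1}=\{0\}$, and let $N_k=\dim\cP_k=\binom{d+k}{k}$. For $k\geq1$ we put
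\begin{equation}
\omega_k=\sqrt{1+d/k},\qquad \Phi(k)=k\log(1+\omega_k/M).
\end{equation}
The sequence $\omega_k^k$ is increasing. For real $t\geq1$ and integer $j\geq1$,
\begin{equation}\label{eq:elem}
\frac{\omega_k}{\sqrt t}\leq\omega_{tk}\leq\omega_k,\qquad
\sqrt t\,\Phi(k)\leq\Phi(tk)\leq t\,\Phi(k),\qquad
N_k\leq(e\omega_k^2)^k,\qquad N_{jk}\leq N_k^j .
\end{equation}
Here and below we use that $\log(1+tz)\leq t\log(1+z)$ for $z\geq0$. For $L\geq1$ we define
\begin{equation}
\cA_L(D)=\{v\in C^\infty(D):\ |\nabla^kv(x)|\leq L^{k+1}k!\ \text{ for all }x\in D,\ k\geq0\},
\end{equation}
and likewise $\cA_L(\R^d)$.

\subsection{Randomized neural networks}\label{sec:rann}
With $\sigma=\tanh$ we consider
\begin{equation}
U_W^{A,B}(x)=\sum_{i=1}^NW_i\,\sigma(A_i\cdot x+B_i),
\end{equation}
where only $W\in\R^N$ may depend on the target. Since $|\sigma|\leq1$ on the strip $|\mathrm{Im}\,z|\leq\pi/4$, we have $|\sigma^{(k)}|\leq2^kk!$ on $\R$.

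\begin{assumption}\label{ass:weights}
All $A_i$ and $B_i$ are independent, $A_i$ is uniform on $B_R^d$ and $B_i$ is uniform on $[-1,1]$. Moreover $0<\rho:=RM\leq\rho_0$, where $\rho_0\in(0,1]$ is the absolute constant fixed in the proof of Theorem \ref{thm:upper}.
\end{assumption}

One may always take $R=\rho_0/M$. The distribution then depends neither on the PDE nor on the width or the accuracy.

\subsection{Semilinear parabolic PDEs}\label{sec:pde}
We study
\begin{equation}\label{eq:pde}
\partial_tu=\tfrac12\Delta u+\cG u+F(u,\nabla u)\qquad\text{on }(0,T]\times\R^d,
\end{equation}
where $\cG$ is the generator of an arbitrary L\'evy process $X$. It may be zero, or it may contain a constant drift, further correlated diffusion and jumps. Let $S_tf(x)=\E f(x+\sqrt tZ+X_t)$, where $Z$ is a standard Gaussian vector independent of $X$.

\begin{assumption}\label{ass:pde}
There is $K\geq1$ such that the following holds.
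\begin{itemize}
\item For every $t>0$, each spatial derivative of $u$ is continuous and bounded on $[t,T]\times\R^d$, and
\begin{equation}\label{eq:duhamel}
u(t)=S_{t-s}u(s)+\int_s^tS_{t-r}F(u(r),\nabla u(r))\,dr,\qquad 0<s<t\leq T.
\end{equation}
\item It holds that $|u|\leq K$.
\item The function $F$ is smooth, and $\norm{D^jF(y)}_{\rm op}\leq K^{j+1}j!$ for all $j\geq0$ and all $y$ in the range of $(u,\nabla u)$. Here $\norm{\cdot}_{\rm op}$ is the operator norm of a multilinear form on Euclidean $\R^{1+d}$.
\end{itemize}
\end{assumption}

The first condition is purely qualitative, and its bounds may depend on $d$ in any way. In the following examples it follows from the usual parabolic bootstrap.

\begin{example}\label{ex}
\textup{(a)} Let $F=f(u)$, where $f$ is real analytic near a compact interval that contains the range of $u$. Then $K$ depends only on $f$ and the interval. This covers $f=0$ and the Allen--Cahn nonlinearity $f(u)=u-u^3$, with any bounded measurable initial condition.

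\textup{(b)} Let $F=-H(\nabla u)$ and let the initial condition be bounded and Lipschitz. The comparison principle preserves the Lipschitz constant, so $H$ only has to satisfy the derivative bounds on a fixed ball. Examples are $H(p)=|p|^2$ and $H(p)=\sqrt{1+|p|^2}$.
\end{example}

\subsection{Inequalities for polynomials}\label{sec:poly}

\begin{lemma}\label{lem:poly}
Let $k\geq1$, $p\in\cP_k$, $a\in\R^d$, and let $P$ be a symmetric $k$-tensor. Then
\begin{enumerate}[(i)]
\item $\sup_Dp^2\leq N_k^3\norm p^2$;
\item $M^k|P|\leq\vartheta^k\norm{\ip P{x^{\otimes k}}}$, with $\vartheta=3\omega_k$ on the ball and $\vartheta=2\sqrt d$ on the cube;
\item $\norm{(a\cdot x)^k}\leq(\sqrt2|a|M/\omega_k)^k$;
\item $\norm{\nabla p}\leq C(k+d)^3\norm p$, with $C$ absolute.
\end{enumerate}
By scaling, \textup{(i)--(iii)} hold for every radius $M>0$.
\end{lemma}

\begin{proof}
It suffices to treat $M=1$.

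(i) On the ball, $\mu$ is a marginal of the uniform measure on the unit sphere of $\R^{d+2}$. The reproducing kernel of the polynomials of degree at most $k$ on that sphere is constant on the diagonal. Hence $\sup p^2\leq\binom{d+2+k}{k}\norm p^2\leq N_k^2\norm p^2$. On the cube, the square of each of the $N_k$ orthonormal Legendre products is at most $\prod_i(2\alpha_i+1)\leq(1+k/d)^{2d}\leq N_k^2$.

(ii) On the ball, every homogeneous polynomial $f$ of degree $2k$ satisfies
\begin{equation}\label{eq:moment}
\int f\,d\mu=\frac{\E f(Z)}{(d+2)(d+4)\cdots(d+2k)}.
\end{equation}
The top Hermite component gives $\E\ip P{Z^{\otimes k}}^2\geq k!|P|^2$, and $k!(d+2k)^{-k}\geq(2e\omega_k^2)^{-k}$. On the cube, write $\ip P{x^{\otimes k}}=\sum c_\alpha x^\alpha$, so that $\sum c_\alpha^2\geq|P|^2$. The monic Legendre polynomial of degree $j$ has mean square $\prod_{i\leq j}i^2/(4i^2-1)\geq4^{-j}$ on $[-1,1]$. The top Legendre component therefore has squared norm at least $(4d)^{-k}\sum c_\alpha^2$.

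(iii) On the ball this follows from \eqref{eq:moment}. On the cube, comparison with Gaussian moments and the bound $|a\cdot x|\leq|a|$ give $\int(a\cdot x)^{2k}d\mu\leq|a|^{2k}\min\{1,k/d\}^k$, and $\min\{1,k/d\}\le 2/\omega_k^2$.

(iv) On the cube, apply the univariate inequality $\norm{q'}_{L^2(-1,1)}\leq Ck^2\norm q_{L^2(-1,1)}$ in each variable. On the ball,
\[
\norm{\nabla p}^2=\int\nabla p\cdot(I-xx^\top)\nabla p\,d\mu+\norm{x\cdot\nabla p}^2 .
\]
The first term is at most $k(k+d)\norm p^2$, by the eigenvalues recalled in Step 1 of the proof of Proposition \ref{prop:jackson}. For the second term let $q_j\in\cP_j\ominus\cP_{j-1}$. Then $\ip{x\cdot\nabla q_j}{q_j}=j\norm{q_j}^2$, so by the divergence theorem the mean of $q_j^2$ over the unit sphere is $(1+2j/d)\norm{q_j}^2$. For $i<j$, the same theorem shows that $\ip{x\cdot\nabla q_j}{q_i}$ is $d$ times the spherical mean of $q_iq_j$. Thus each of the $(k+1)^2$ blocks of $x\cdot\nabla$ has norm at most $d+2k$, and $\norm{x\cdot\nabla p}\leq(k+1)(d+2k)\norm p$.
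\end{proof}

We also use the following result of Carbery and Wright \cite{CW}. There is an absolute constant $C$ such that, for the uniform probability measure on any convex body in any dimension, every polynomial $q$ of degree at most $r$ satisfies
\begin{equation}\label{eq:CW}
\norm q_{L^4}\leq C^r\norm q_{L^2}.
\end{equation}

\section{Approximation results for randomized NNs and nonlinear PDEs}\label{sec:3}

We show that solutions belong to $\cA_L$ (Section \ref{sec:reg}), that such functions are close to polynomials of low degree (Section \ref{sec:jackson}), and that RaNNs reproduce these polynomials (Section \ref{sec:emul}). The three results are combined in Section \ref{sec:main}.

\subsection{Dimension-free analyticity}\label{sec:reg}

Analyticity with a fixed radius bounds the operator norm of $\nabla^ku$, which can be smaller than $|\nabla^ku|$ by a factor of order $d^{(k-1)/2}$. The next theorem shows that this loss does not occur for solutions, although $F$ is only controlled in operator norm. The splitting of the time interval in the proof is a standard device in parabolic analyticity estimates, see e.g.\ \cite{GS}.

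\begin{theorem}\label{thm:reg}
Let Assumption \ref{ass:pde} hold and let $0<t_0\leq T$. There is $L$, depending only on $K$ and $t_0$, such that $u(t)$ and $F(u(t),\nabla u(t))$ belong to $\cA_L(\R^d)$ for all $t\in[t_0,T]$.
\end{theorem}

\begin{proof}
\textbf{Step 1: smoothing.} Let $f$ be a bounded tensor field and $\tilde f(x)=\E f(x+X_t)$. Then $\partial_iS_tf(x)=t^{-1/2}\E[\tilde f(x+\sqrt tZ)Z_i]$. The $Z_i$ are orthonormal, so Bessel's inequality, applied to each entry of $\tilde f$ and summed, gives
\begin{equation}\label{eq:bessel}
\sup|\nabla S_tf|\leq t^{-1/2}\sup|f| .
\end{equation}
Also $\sup|S_tf|\leq\sup|f|$, and $S_t$ commutes with derivatives.

Let $w=(u,\nabla u)$ and $\tau=\min\{1,t_0/4\}$. By \eqref{eq:duhamel} with $s=t-\tau$,
\[
|w|\leq a_0:=3K+K\tau^{-1/2}\qquad\text{for }t\geq t_0/2 .
\]
Put $t_1=\min\{t_0/2,(12K^2)^{-2}\}$, and shift time so that the time of interest is $t_1$. Then $|w|\leq a_0$ on $[0,t_1]$, and the numbers
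\[
a_k=\sup_{0<t\leq t_1}\ \sup_{x\in\R^d}\ t^{k/2}\frac{|\nabla^kw(t,x)|}{k!},\qquad k\geq1,
\]
are finite.

\textbf{Step 2: composition.} The tensor $\nabla^k(F\circ w)/k!$ is the symmetrization of
\begin{equation}\label{eq:faa}
\sum_{j=1}^k\ \sum_{\substack{k_1+\dots+k_j=k\\k_i\geq1}}\frac{D^jF(w)}{j!}\Big[\frac{\nabla^{k_1}w}{k_1!},\dots,\frac{\nabla^{k_j}w}{k_j!}\Big].
\end{equation}
If $I_i$ runs over the index tuples of length $k_i$, then
\[
\sum_{I_1,\dots,I_j}\big|D^jF(w)[\partial_{I_1}w,\dots,\partial_{I_j}w]\big|^2\leq\norm{D^jF(w)}_{\rm op}^2\prod_{i=1}^j|\nabla^{k_i}w|^2 .
\]
Symmetrization does not increase the norm. For $0<t\leq t_1$ we obtain
\begin{equation}\label{eq:bk}
t^{k/2}\frac{|\nabla^k(F\circ w)|}{k!}\leq b_k:=\sum_{j=1}^kK^{j+1}\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}a_{k_1}\cdots a_{k_j}.
\end{equation}

\textbf{Step 3: recursion.} By \eqref{eq:duhamel},
\[
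\nabla^kw(t)=\nabla S_{t-s}\nabla^{k-1}w(s)+\int_s^t(S_{t-r},\nabla S_{t-r})\nabla^k(F\circ w)(r)\,dr .
\]
Choose $s=t(1-\frac1{2k})$, so that $(t/s)^{k/2}\leq\sqrt2$. By \eqref{eq:bessel}, the operator under the integral has norm at most $\sqrt{2/(t-r)}$. Multiplying by $t^{k/2}/k!$ yields
\begin{equation}\label{eq:rec}
a_k\leq2a_{k-1}+3\sqrt{t_1}\,b_k\leq2a_{k-1}+\frac{b_k}{4K^2}.
\end{equation}

\textbf{Step 4: summation.} Let $g_n(z)=\sum_{k=1}^na_kz^k$ and $z_0=1/(32Ka_0)$. Suppose that $0\leq z\leq z_0$ and $g_n(z)\leq1/(2K)$. Then $\sum_{k\leq n}b_kz^k\leq2K^2g_n(z)$, and \eqref{eq:rec} gives
\[
g_n(z)\leq2z\,(a_0+g_n(z))+\tfrac12g_n(z).
\]
Hence $g_n(z)\leq8za_0\leq1/(4K)$. Since $g_n$ is continuous and $g_n(0)=0$, it follows that $g_n(z_0)\leq1/(4K)$ for every $n$. Thus $a_k\leq z_0^{-k}$ and $b_k\leq Kz_0^{-k}$ for $k\ge1$, and $L=1/(z_0\sqrt{t_1})$ has the required property.
\end{proof}

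\subsection{Approximation by polynomials}\label{sec:jackson}

Let $\Pi_k$ be the $L^2_\mu$-orthogonal projection onto $\cP_k$, applied entrywise to tensors, and let $E_k(v)=\norm{v-\Pi_kv}$.

\begin{proposition}\label{prop:jackson}
For every smooth tensor field $v$ on $D$ and every $k\geq1$,
\begin{equation}\label{eq:jackson}
E_{k-1}(v)\leq\frac M{\sqrt{k(k+d)}}\,E_{k-2}(\nabla v).
\end{equation}
If $v\in\cA_L(D)$ then, with $c,C$ depending only on $L$,
\begin{equation}\label{eq:polyerr}
E_{k-1}(v)\leq Ce^{-c\Phi(k)}\qquad\text{and}\qquad\norm{v-\Pi_kv}_{H^2_\mu}\leq C(dM)^7e^{-c\Phi(k)}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: one derivative.} We may assume that $v$ is scalar. Let $\Lambda(x)=I-xx^\top/M^2$ on the ball and $\Lambda(x)=\mathrm{diag}(1-dx_i^2/M^2)$ on the cube. Then $0\preceq\Lambda\preceq I$, and $\Lambda$ annihilates the normal vector on $\partial D$. The classical operator $\mathcal J=-\mathrm{div}(\Lambda\nabla\,\cdot\,)$, see \cite{DX}, is therefore symmetric. It preserves $\cP_j$, and hence $\cP_j\ominus\cP_{j-1}$. Its eigenvalues on the latter space can be read off from the leading monomials. They equal $j(j+d)/M^2$ on the ball, and $dM^{-2}\sum_i\alpha_i(\alpha_i+1)\geq j(j+d)/M^2$ with $\sum_i\alpha_i=j$ on the cube.

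Let $g\perp\cP_{k-1}$ be a polynomial and let $z=\mathcal J^{-1}g\perp\cP_{k-1}$. For $q=\Pi_{k-2}\nabla v$ we have $\mathrm{div}(\Lambda q)\in\cP_{k-1}$. Therefore
\[
\ip vg=\int(\nabla v-q)\cdot\Lambda\nabla z\,d\mu\leq E_{k-2}(\nabla v)\,\ip zg^{1/2}\leq\frac{M\,E_{k-2}(\nabla v)}{\sqrt{k(k+d)}}\,\norm g .
\]
Polynomials are dense in $L^2_\mu$, so \eqref{eq:jackson} follows.

\textbf{Step 2: iteration.} Let $y=\omega_k/M$ and $0\leq j\leq k$. We apply \eqref{eq:jackson} $j$ times, and use that $i(i+d)\geq i^2\omega_k^2$ for $i\leq k$ and that $k(k-1)\cdots(k-j+1)\geq(k/e)^j$. This gives
\[
E_{k-1}(v)\leq L\Big(\frac{eLj}{ky}\Big)^j .
\]
If $y\geq e^2L$ we take $j=k$ and get $L\exp(-k\log(y/(eL)))$. Otherwise we take $j=\lfloor ky/(e^2L)\rfloor$ and get at most $eL\exp(-ky/(e^2L))$. Both expressions are at most $eL\exp(-ck\log(1+y))$, which is the first bound in \eqref{eq:polyerr}.

\textbf{Step 3: Sobolev norm.} We write $v-\Pi_kv=\sum_{i>k}(\Pi_i-\Pi_{i-1})v$ and apply Lemma \ref{lem:poly}(iv) twice to each term. Since $\Phi$ is increasing and $\Phi(i)\geq i/(2M)$,
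\[
\norm{v-\Pi_kv}_{H^2_\mu}\leq C\sum_{i>k}(i+d)^6e^{-c\Phi(i)}\leq Ce^{-c\Phi(k)/2}\sum_{i\geq1}(i+d)^6e^{-ci/(4M)} .
\]
The last sum is at most $C(dM)^7$.
\end{proof}

The case $k=1$ of \eqref{eq:jackson} gives the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\norm v\leq\frac M{\sqrt d}\,\norm{\nabla v}\qquad\text{whenever }\int v\,d\mu=0 .
\end{equation}

\subsection{Approximating polynomials with randomized neural networks}\label{sec:emul}

Rather than discretizing an integral representation, we use a lemma on random spans. It combines the effective dimension of \cite{Bach} with Mendelson's small-ball method \cite{Mendelson}. The gain $J^{-1/2}$ is of the kind found in \cite{KU}.

\begin{lemma}\label{lem:span}
Let $\xi,\xi_1,\dots,\xi_N$ be bounded iid random vectors in a finite-dimensional Hilbert space. Set $s(g)=(\E\ip g\xi^2)^{1/2}$ and assume that $\E\ip g\xi^4\leq\kappa^4s(g)^4$ for all $g$, where $\kappa\ge1$. Assume also that $\E\dist(\xi,V_0)^2\leq\tau^2$ for a subspace $V_0$ of dimension $J\geq1$. If $\delta\in(0,1)$ and $N\geq C\kappa^4J\log(2/\delta)$, with $C$ absolute, then with probability at least $1-\delta$,
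\begin{equation}\label{eq:span}
s(g)\leq2\kappa^2\max_{i\leq N}|\ip g{\xi_i}|+\tau J^{-1/2}|g|\qquad\text{for all }g .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma=\E\,\xi\otimes\xi$ and $\lambda=\tau^2/J$. The eigenvalues of $\Sigma$ other than the $J$ largest sum to at most $\tau^2$. Hence $\tr\Sigma(\Sigma+\lambda)^{-1}\leq2J$, where the pseudo-inverse is used if $\lambda=0$. Let $n=\lceil128\kappa^4J\rceil$ and
\[
Y=\sup\Big\{\E|\ip g\xi|-\frac1n\sum_{i=1}^n|\ip g{\xi_i}|\ :\ s(g)^2+\lambda|g|^2\leq1\Big\}\geq0 .
\]
Symmetrization and contraction, with independent random signs $\zeta_i$, give
\[
\E Y\leq2\,\E\Big|(\Sigma+\lambda)^{-1/2}\frac1n\sum_{i=1}^n\zeta_i\xi_i\Big|\leq2\sqrt{2J/n}\leq\frac1{4\kappa^2}.
\]
So $Y\leq1/(2\kappa^2)$ with probability at least $1/2$. By H\"older's inequality, $\E|\ip g\xi|\geq\kappa^{-2}s(g)$. On that event, homogeneity yields
\[
\kappa^{-2}s(g)\leq\max_{i\leq n}|\ip g{\xi_i}|+\frac{s(g)+\sqrt\lambda|g|}{2\kappa^2},
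\]
which implies \eqref{eq:span}. It is enough that one of $\lceil\log_2(1/\delta)\rceil$ disjoint blocks of size $n$ succeeds.
\end{proof}

For a polynomial $p=\sum_j\ip{P_j}{x^{\otimes j}}$ with symmetric tensors $P_j$, we define
\[
[p]=|P_0|+\sum_{j\geq1}(\omega_j/R)^j|P_j| .
\]

\begin{proposition}\label{prop:emul}
Let the weights be distributed as in Assumption \ref{ass:weights}, with any $\rho\leq1$. Let $\ell\in\{0,1,2\}$, $m\geq2$ and $0\leq n\leq m$. Let $\xi$ be the Taylor polynomial of degree $m$ of $\varphi(x)=\sigma(A_1\cdot x+B_1)$ at $x=0$, and set $\tau^2=\E\dist_{H^\ell_\mu}(\xi,\cP_n)^2$. There is an absolute constant $C$ such that
\begin{equation}\label{eq:taylor}
\norm{\varphi-\xi}_{H^2_\mu}\leq C^m\rho^{m+1}\omega_m^{1-m},
\end{equation}
and such that the following holds with probability at least $1-\delta$ if $N\geq C\min\{C^m,N_m^4\}N_n\log(2/\delta)$. For every $p\in\cP_m$ there is $W$ with $\sum_i|W_i|\leq C^m[p]$ and
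\begin{equation}\label{eq:emul}
\norm{p-U_W^{A,B}}_{H^\ell_\mu}\leq C^m[p]\,\big(\tau N_n^{-1/2}+\rho^{m+1}\omega_m^{1-m}\big).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: Taylor remainder.} For $i\leq2$, Taylor's theorem for $\sigma^{(i)}$ gives
\[
|\nabla^i(\varphi-\xi)|\leq2^{m+1}(m+1)^iR^i|A_1\cdot x|^{m+1-i}.
\]
Now \eqref{eq:taylor} follows from Lemma \ref{lem:poly}(iii), since $R\leq\rho$ and $\omega_{m+1-i}^{m+1-i}\geq\omega_{m-1}^{m-1}\geq\omega_m^{m-1}$.

\textbf{Step 2: fourth moments.} We equip $\cP_m$ with the inner product of $H^\ell_\mu$. For $g\in\cP_m$, let $G_j$ be the symmetric tensor with entries $\ip g{x_{i_1}\cdots x_{i_j}}$. Then
\begin{equation}\label{eq:psi}
\ip g\xi=\sum_{j=0}^m\frac{\sigma^{(j)}(B_1)}{j!}\ip{G_j}{A_1^{\otimes j}} .
\end{equation}
This is a polynomial of degree at most $m$ in $A_1$ and at most $m+1$ in $\tanh B_1$. The density of $\tanh B_1$ on $[-\tanh1,\tanh1]$ is bounded above and below. Hence \eqref{eq:CW} shows that the best constant $\kappa$ in Lemma \ref{lem:span} satisfies $\kappa\leq C^m$. Moreover, Lemma \ref{lem:poly}(i) and the univariate Legendre expansion give $\ip g\xi^2\leq C(m+2)^2N_m^3\,s(g)^2$ almost surely. So we also have $\kappa^4\leq CN_m^4$.

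\textbf{Step 3: separating the degrees.} Let $q(b)=\sum_{j\leq m}c_j\sigma^{(j)}(b)/j!$ with real $c_j$. This is a polynomial of degree at most $m+1$ in $\tanh b$, and $\tanh$ is bounded on the circle $|b-i\pi/2|=1$. Expanding in Legendre polynomials, we find $|q|\leq C^m(\E q(B_1)^2)^{1/2}$ on this circle. The principal part of $q$ at $i\pi/2$ is $\sum_j(-1)^jc_j(b-i\pi/2)^{-j-1}$. By Cauchy's formula,
\[
|c_j|\leq C^m(\E q(B_1)^2)^{1/2}.
\]
We apply this to \eqref{eq:psi} conditionally on $A_1$ and obtain $(\E\ip{G_j}{A_1^{\otimes j}}^2)^{1/2}\leq C^ms(g)$. Lemma \ref{lem:poly}(ii) on $B_R^d$ then gives $|G_j|\leq C^m(\omega_j/R)^js(g)$, where the middle factor is $1$ for $j=0$. Consequently,
\begin{equation}\label{eq:dual}
\ip gp=\sum_j\ip{P_j}{G_j}\leq Q\,s(g),\qquad Q=C^m[p].
\end{equation}

\textbf{Step 4: duality.} Let $\xi_i$ be the Taylor polynomial of the $i$-th feature, and apply Lemma \ref{lem:span} with $V_0=\cP_n$. On the event \eqref{eq:span}, for all $p,g\in\cP_m$,
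\[
\ip gp\leq2\kappa^2Q\max_i|\ip g{\xi_i}|+Q\tau N_n^{-1/2}\norm g_{H^\ell_\mu}.
\]
The right-hand side is the support function of the compact convex set
\[
\Big\{\sum_iW_i\xi_i+r\ :\ \sum_i|W_i|\leq2\kappa^2Q,\ \ r\in\cP_m,\ \ \norm r_{H^\ell_\mu}\leq Q\tau N_n^{-1/2}\Big\}.
\]
Hence $p$ belongs to this set. Replacing each $\xi_i$ by its feature and using \eqref{eq:taylor} and $\kappa\leq C^m$ proves \eqref{eq:emul}.
\end{proof}

\subsection{Approximating solutions with randomized neural networks}\label{sec:main}

We define the worst-case error of one draw of the hidden weights as
\[
\mathcal E_\ell=\sup_{v\in\cA_L(D)}\ \min_{W\in\R^N}\norm{v-U_W^{A,B}}_{H^\ell_\mu}.
\]
By Theorem \ref{thm:reg}, with $L=L(K,t_0)$, this quantity bounds the error simultaneously for all equations and solutions that satisfy Assumption \ref{ass:pde}, and for all $t\in[t_0,T]$.

\begin{theorem}\label{thm:upper}
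Let Assumption \ref{ass:weights} hold, and let $L\geq1$ and $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $M\leq\sqrt d$, $n\geq0$ and $0\leq\ell\leq\min\{2,n+1\}$. There is $C=C(L,n)$ such that if $N\geq Cd^n\log(2/\delta)$ then, with probability at least $1-\delta$,
\[
\mathcal E_\ell\leq C\,(M/\sqrt d)^{n+1-\ell}.
\]
\item There are $c,C$, depending only on $L$, with the following property. Let $k\geq1$, and let $N\geq CN_k^{40}\log(2/\delta)$ on the ball or $N\geq Cd^{80k}\log(2/\delta)$ on the cube. Then, with probability at least $1-\delta$,
\[
\mathcal E_0\leq Ce^{-c\Phi(k)}\qquad\text{and}\qquad\mathcal E_2\leq C(dM)^7e^{-c\Phi(k)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: proof of (i).} In this step constants may depend on $L$ and $n$. Put $s=M/\sqrt d\leq1$. Given $v\in\cA_L(D)$, choose $p\in\cP_n$ with $\int\nabla^j(v-p)\,d\mu=0$ for all $j\leq n$. These conditions determine $P_n,P_{n-1},\dots,P_0$ in turn. Since $|\int x^{\otimes i}d\mu|\leq M^i$, they give $|P_j|\leq CM^{n-j}$. As $M\leq1/R$ and $\omega_j\leq\sqrt{2d}$, it follows that $[p]\leq C(\sqrt d/R)^n$. Repeated use of \eqref{eq:poincare} gives
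\[
\norm{v-p}_{H^\ell_\mu}\leq Cs^{n+1-\ell}\norm{\nabla^{n+1}v}\leq Cs^{n+1-\ell}.
\]
The same argument applied to $\varphi$ gives $\dist_{H^\ell_\mu}(\varphi,\cP_n)\leq CR^{n+1}s^{n+1-\ell}$.

We now apply Proposition \ref{prop:emul} with $m=3n+2$. It requires $N\geq Cd^n\log(2/\delta)$. By \eqref{eq:taylor},
\[
\tau\leq CR^{n+1}s^{n+1-\ell}+C\rho^{m+1}d^{(1-m)/2}.
\]
Using $N_n\geq d^n/n!$ and $\sqrt d/R\leq d/\rho$, we conclude that
\[
\norm{p-U_W^{A,B}}_{H^\ell_\mu}\leq CRs^{n+1-\ell}+Cd^{\,n+(1-m)/2}.
\]
Here $R\leq1$ and $d^{\,n+(1-m)/2}=d^{-(n+1)/2}\leq s^{n+1}$. This proves (i).

\textbf{Step 2: coefficients of the projection.} From now on constants are absolute. Let $p=\Pi_kv$, so that $\norm p\leq L$. For $x\in D$, Lemma \ref{lem:poly}(i) bounds the univariate polynomial $t\mapsto p(tx)$ by $N_k^{3/2}L$ on $[-1,1]$. Its coefficients therefore satisfy
\[
|\ip{P_j}{x^{\otimes j}}|\leq C^kN_k^{3/2}L\leq L(C\omega_k^3)^k .
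\]
By Lemma \ref{lem:poly}(ii) and $\omega_j^j\leq\omega_k^k$,
\begin{equation}\label{eq:pbound}
[p]\leq L\,(C\Gamma/\rho)^k,\qquad\text{where }\Gamma=\omega_k^5\text{ on the ball and }\Gamma=d^3\text{ on the cube.}
\end{equation}
We apply Proposition \ref{prop:emul} with $\ell=2$ and $n=m\geq8k$, so that $\tau=0$. It requires $N\geq CN_m^5\log(2/\delta)$. Since $\rho^{m+1-k}\leq\rho^{m/2}$, we can fix the absolute constant $\rho_0$ so small that
\begin{equation}\label{eq:small}
\norm{p-U_W^{A,B}}_{H^2_\mu}\leq L\,\Gamma^k(8\omega_m)^{1-m}.
\end{equation}

\textbf{Step 3: choice of $m$.} On the ball we take $m=8k$. Then $8\omega_m\geq2\omega_k$, so the right-hand side of \eqref{eq:small} is at most $L(2\omega_k)^{-k}$. Moreover $N_m^5\leq N_k^{40}$.

On the cube we take the least $m\geq8k$ with $(8\omega_m)^{m-1}\geq d^{5k}$. The right-hand side of \eqref{eq:small} is then at most $Ld^{-2k}\leq L(2\omega_k)^{-k}$. If $m=8k$ then $N_m\leq(d+1)^{8k}\leq d^{16k}$. Otherwise minimality gives $N_m\leq(e\omega_m^2)^m\leq(8\omega_{m-1})^{3(m-2)}\leq d^{15k}$. In both cases $N_m^5\leq d^{80k}$.

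Finally $(2\omega_k)^{-k}\leq e^{-\Phi(k)}$, and (ii) follows from \eqref{eq:polyerr}.
\end{proof}

\section{Lower bounds and the optimal width}\label{sec:4}

\subsection{Lower bounds for all random feature models}

The functions in
\[
\cK=\{x\mapsto\sigma(\theta\cdot x+b):\ |\theta|=1,\ b\in\R\}
\]
are stationary solutions of the Allen--Cahn equation $\partial_tu=\frac12\Delta u+u-u^3$. They satisfy Assumption \ref{ass:pde} with an absolute constant $K$, and they belong to $\cA_2(\R^d)$. We first bound their expansion coefficients from below.

\begin{lemma}\label{lem:coef}
Let $\nu$ be a symmetric probability measure on $\R$ with orthonormal polynomials $Z_j$, where $yZ_j=a_{j+1}Z_{j+1}+a_jZ_{j-1}$ and $0=a_0<a_1\leq a_2\leq\cdots$. For odd $k$,
\[
\Big|\int\sigma Z_k\,d\nu\Big|\geq\frac\pi{\pi^2/4+2a_{k+1}^2}\prod_{j=1}^k\Big(1+\frac\pi{2a_j}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $p>0$. The recurrence gives $Z_j(ip)=i^jz_j$, where $z_0=1$ and $a_{j+1}z_{j+1}=pz_j+a_jz_{j-1}$. By induction, $0<z_k\leq\prod_{j\leq k}(1+p/a_j)$. Since $Z_k$ is orthogonal to the polynomial $(Z_k(y)-Z_k(ip))/(y-ip)$ and $Z_k^2$ is even,
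\[
\int\frac{2y\,Z_k(y)}{y^2+p^2}\,d\nu=2\,\mathrm{Re}\,\frac1{Z_k(ip)}\int\frac{Z_k(y)^2}{y-ip}\,d\nu=(-1)^{\frac{k-1}2}\,\frac{2p}{z_k}\int\frac{Z_k(y)^2}{y^2+p^2}\,d\nu .
\]
Now $\tanh y=\sum_p2y/(y^2+p^2)$, summed over $p=\pi/2,3\pi/2,\dots$, and the partial sums are bounded by $1$. All poles contribute with the same sign, so we may keep only $p=\pi/2$. By Jensen's inequality, the last integral is at least $(p^2+a_k^2+a_{k+1}^2)^{-1}$.
\end{proof}

Let $V$ be a random subspace of $H^\ell_\mu$ of dimension at most $N$, with an arbitrary distribution. This includes networks of any depth and activation whose hidden layers do not depend on the target, as well as deterministic spaces. We put
\[
e_\ell(V)=\sup_{u\in\cK}\big(\E\dist_{H^\ell_\mu}(u,V)^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:lower}
Let $N\geq1$ and let $V$ be as above.
\begin{enumerate}[(i)]
\item Let $M\leq\sqrt d$, $n\geq0$ and $0\leq\ell\leq\min\{2,n+1\}$. If $N\leq\frac12\binom d{n+1}$ then $e_\ell(V)\geq c\,(M/\sqrt d)^{n+1-\ell}$, where $c=c(n)$.
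\item Let $D$ be the ball and $k\geq1$. If $N\leq\frac12N_k^{1/2}$ then $e_0(V)\geq c\,(1+M^2/d)^{-2}e^{-C\Phi(k)}$, where $c,C$ are absolute.
\item Let $D=[-h,h]^d$ and $k\geq1$. If $d\geq d_0(k,h)$ and $N\leq d^k$ then $e_0(V)\geq ce^{-C\sqrt k}$, where $c,C$ depend only on $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: averaging.} Fix $b$, let $\theta$ be a random unit vector independent of $V$, and let $u_\theta(x)=\sigma(\theta\cdot x+b)$. Let $Y_1,\dots,Y_J$ be orthonormal functions of $\theta$. Suppose that the functions $v_i=\E_\theta[Y_i(\theta)u_\theta]$ are orthogonal in $H^\ell_\mu$ and have equal norms. If $N\leq J/2$, Bessel's inequality gives, for each realization of $V$,
\[
\E_\theta\dist(u_\theta,V)^2\geq\sum_{i=1}^J\dist(v_i,V)^2\geq(J-N)\norm{v_1}_{H^\ell_\mu}^2 .
\]
Averaging over $V$, we obtain
\begin{equation}\label{eq:avg}
e_\ell(V)^2\geq\tfrac12J\,\norm{v_1}_{H^\ell_\mu}^2 .
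\end{equation}

\textbf{Step 2: random signs.} Let $\theta=\zeta/\sqrt d$ with $\zeta$ uniform on $\{\pm1\}^d$. As orthonormal system we use the products $\zeta_I=\prod_{i\in I}\zeta_i$ with $|I|=k\leq d$. The function $v_I$ is odd in $x_i$ for $i\in I$ and even in the other variables. Hence the $v_I$ are orthogonal in $H^\ell_\mu$, and their norms agree by permutation symmetry. Every derivative of $v_I$ of order less than $k$ is odd in some variable. So \eqref{eq:poincare} gives $\norm{v_I}_{H^\ell_\mu}\geq s^{-\ell}\norm{v_I}$ for $\ell\leq k$, where $s=M/\sqrt d$.

Let $x_I=\prod_{i\in I}x_i$. Integrating by parts once in each $x_i$, $i\in I$, gives $\int x_If\,d\mu=\int\chi\,\partial_If\,d\mu$, where
\[
\chi=\frac{(M^2-|x|^2)^k}{2^kk!}\ \text{ on the ball},\qquad\chi=\prod_{i\in I}\frac{s^2-x_i^2}2\ \text{ on the cube.}
\]
Taking $f=x_I$ shows that $\int\chi\,d\mu=\norm{x_I}^2$. This number is at least $(s^2/3)^k$; on the ball, use \eqref{eq:moment} and $k\leq d$. Let $\eta=d^{-1/2}\sum_ix_i$, where $x$ has law proportional to $\chi\,d\mu$, and let $G(b)=\E\,\sigma(b+\eta)$. By sign symmetry,
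\[
\ip{v_I}{x_I}_{L^2_\mu}=\int x_I\,\sigma\Big(b+d^{-1/2}\sum_ix_i\Big)d\mu=d^{-k/2}\norm{x_I}^2G^{(k)}(b).
\]
The Cauchy--Schwarz inequality and \eqref{eq:avg} now give, for $N\leq\frac12\binom dk$ and every $b$,
\begin{equation}\label{eq:signs}
e_\ell(V)^2\geq\tfrac12\binom dkd^{-k}\,3^{-k}s^{2(k-\ell)}\,G^{(k)}(b)^2 .
\end{equation}

\textbf{Step 3: proof of (i).} Take $k=n+1$. The law of $x$ is invariant under sign changes, so $\E\eta^2\leq s^2\leq1$. Hence $G(0)=0$, $|G|\leq1$ and $G(3)\geq\frac34\tanh1-\frac14>0.3$. Thus $\norm{G'}_\infty\geq0.1$. The Landau--Kolmogorov inequality $\norm{G'}_\infty\leq C_k\norm G_\infty^{1-1/k}\norm{G^{(k)}}_\infty^{1/k}$ gives $\norm{G^{(k)}}_\infty\geq c(k)$. Since $\binom dkd^{-k}\geq k^{-k}$, the claim follows from \eqref{eq:signs}.

\textbf{Step 4: proof of (iii).} Let $k'\in\{k+1,k+2\}$ be odd. For large $d$ we have $d^k\leq\frac12\binom d{k'}$, so we can use \eqref{eq:signs} with $k'$, $\ell=0$, $s=h$ and $b=0$. As $d\to\infty$, $\eta$ converges in law to $\nu=\mathcal N(0,h^2/3)$. The right-hand side of \eqref{eq:signs} therefore tends to
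\[
\frac{(h^2/3)^{k'}}{2\,k'!}\Big(\int\sigma^{(k')}d\nu\Big)^2=\frac12\Big(\int\sigma Z_{k'}\,d\nu\Big)^2 .
\]
For this measure $a_j=h\sqrt{j/3}$, and Lemma \ref{lem:coef} bounds the last integral from below by $ce^{-C\sqrt k}$ in absolute value.

\textbf{Step 5: proof of (ii).} Since $\Phi(k+1)\leq2\Phi(k)$, we may assume that $k$ is odd. Let $\theta$ be uniform on the sphere, and let $Y_1,\dots,Y_J$ be an orthonormal basis of the spherical harmonics of degree $k$. Then $J\geq\binom{d-2+k}k\geq N_k^{1/2}$, because $d\geq4$. By the Funk--Hecke formula,
\[
v_i(x)=J^{-1/2}\gamma(|x|)\,Y_i(x/|x|),\qquad\gamma(r)=\int\sigma Z_k\,d\nu_r,
\]
where $b=0$, $\nu_r$ is the law of $r\theta_1$, and $Z_k$ is its orthonormal polynomial. So \eqref{eq:avg} gives $e_0(V)^2\geq\frac14\min_{M/2\leq r\leq M}\gamma(r)^2$.

The recurrence coefficients of $\nu_r$ are those of the Gegenbauer polynomials,
\[
a_j^2=\frac{r^2j(j+d-3)}{(2j+d-2)(2j+d-4)}=\frac{r^2}4\Big(1-\frac{(d-2)(d-4)}{(2j+d-2)(2j+d-4)}\Big).
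\]
They are nondecreasing. With $y=\omega_k/M$ and $M/2\leq r\leq M$, they satisfy $a_j\geq M/(4\omega_j)$ and $a_{k+1}^2\leq2y^{-2}$. Since $\omega_j\leq\sqrt{k/j}\,\omega_k$ for $j\le k$,
\[
\sum_{j=1}^k\log\Big(1+\frac\pi{2a_j}\Big)\leq2\pi\log(1+y)\sum_{j=1}^k\sqrt{k/j}\leq4\pi\Phi(k).
\]
Lemma \ref{lem:coef} thus gives $|\gamma(r)|\geq c(1+y^{-2})^{-1}e^{-4\pi\Phi(k)}$. If $y\leq1$ then $y^{-1}=M^2ky/(k+d)\leq2(M^2/d)\Phi(k)$. In all cases $1+y^{-2}\leq C(1+M^2/d)^2e^{\Phi(k)}$, which completes the proof.
\end{proof}

\subsection{The optimal width}

Fix $L\geq2$. Let $\overline N_\ell(\epsilon)$ be the least width for which the network of Assumption \ref{ass:weights} satisfies $\mathcal E_\ell\leq\epsilon$ with probability at least $1/2$. Let $\underline N_\ell(\epsilon)$ be the least dimension of any linear space that approximates every element of $\cK$ to accuracy $\epsilon$ in $H^\ell_\mu$. Then $\underline N_\ell\leq\overline N_\ell$. The next theorem shows how close these numbers are. In this sense, a RaNN treats the whole class of PDEs as efficiently as the best linear space treats the planar fronts of one equation.

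\begin{theorem}\label{thm:width}
Let $N^*_\ell$ denote either $\underline N_\ell$ or $\overline N_\ell$. Constants may depend on $L$ and on the fixed parameters of each statement.
\begin{enumerate}[(a)]
\item Let $D=B_M^d$ and $k(\epsilon)=\min\{k\geq1:\Phi(k)\geq\log(1/\epsilon)\}$. Uniformly in $d\geq4$, $1\leq M\leq\sqrt d$ and $0<\epsilon\leq\epsilon_0$,
\[
c\log\binom{d+k(\epsilon)}{d}\leq\log\big(d\,N_0^*(\epsilon)\big)\leq C\log\binom{d+k(\epsilon)}{d}.
\]
\item On $B_M^d$ with fixed $M$, we have $N_2^*(\epsilon)\leq(d/\epsilon)^C$ for all $d\ge4$ and $\epsilon\in(0,1)$. If the radii $1\le M_d\leq d$ are unbounded, no such bound holds, even for $N_0^*$.
\item Let $D$ be the ball or the cube with $M=d^\alpha$, where $0\leq\alpha<1/2$. Let $\ell\in\{0,1,2\}$, and assume that $\gamma=2\beta/(1-2\alpha)>1$ is not an integer. For large $d$,
\[
c\,d^{\lfloor\gamma\rfloor+\ell}\leq N^*_\ell(d^{-\beta})\leq C\,d^{\lfloor\gamma\rfloor+\ell}.
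\]
\item Let $D=[-h,h]^d$ with fixed $h>0$, and let $0<\epsilon\leq\epsilon_0$. Then $N_0^*(\epsilon)\leq d^{C\log^2(1/\epsilon)}$ for $d\geq\max\{4,h^{-2}\}$, and $N_0^*(\epsilon)\geq d^{c\log^2(1/\epsilon)}$ for $d\geq d_0(\epsilon)$.
\item On $B^d_M$ with $M=d^\alpha$ and $1/2<\alpha\leq1$, we have $N_0^*(d^{-3})\geq\exp(cd^{2\alpha-1})$ for large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:elem} throughout.

(a) Write $k=k(\epsilon)$ and let $j$ be a large constant integer. Since $\Phi(jk)\geq\sqrt j\log(1/\epsilon)$, Theorem \ref{thm:upper}(ii) gives $\overline N_0\leq CN_k^{40j}$. If $k\leq j$, the lower bound follows from $N_k\leq(d+1)^j$. Otherwise let $k'=\lfloor(k-1)/j\rfloor\geq1$, so that $\Phi(k')\leq\log(1/\epsilon)/\sqrt j$. By Theorem \ref{thm:lower}(ii), every space of dimension at most $\frac12N_{k'}^{1/2}$ has error at least $c\sqrt\epsilon>\epsilon$. Since $k\leq2jk'$, we get $N_k\leq N_{k'}^{2j}\leq(2\underline N_0)^{4j}$.

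(b) Let $k$ be the least integer with $\Phi(k)\geq t:=C\log(dM/\epsilon)$, where $C$ is large. Then $\Phi(k)\leq\max\{2t,\Phi(1)\}=2t$, and
\[
\log N_k\leq k\log(e\omega_k^2)\leq3k\log(1+\omega_k)\leq3M\Phi(k).
\]
Theorem \ref{thm:upper}(ii) gives the upper bound. For the converse, take $k=d$ in Theorem \ref{thm:lower}(ii). As $N_d\geq2^d$ and $\Phi(d)\leq\sqrt2d/M_d$, the accuracy $\epsilon_d=cd^{-2}e^{-Cd/M_d}$ requires dimension at least $2^{d/2-1}$. Along a subsequence with $M_d\to\infty$, however, $\log(d/\epsilon_d)=o(d)$.

(c) Here $d^{-\beta}=(M/\sqrt d)^\gamma$. Apply Theorem \ref{thm:upper}(i) with $n=\lfloor\gamma\rfloor+\ell$ and Theorem \ref{thm:lower}(i) with $n=\lfloor\gamma\rfloor+\ell-1$.

(d) We have $M=h\sqrt d$, and so $\Phi(k)\geq k\log(1+1/(h\sqrt k))\geq\sqrt k\log(1+1/h)$. Apply Theorem \ref{thm:upper}(ii) with $k=\lceil C\log^2(1/\epsilon)\rceil$ and Theorem \ref{thm:lower}(iii) with $k=\lfloor c\log^2(1/\epsilon)\rfloor$.

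(e) Take $k=\lceil d^{2\alpha-1}\rceil\leq d$ in Theorem \ref{thm:lower}(ii). Then $N_k\geq2^k$ and $\Phi(k)\leq\sqrt{2kd}/M\leq2$, so the error is at least $cd^{-2}$.
\end{proof}

\begin{remark}
The upper bound in \textup{(b)} does not rely on exponentially large output weights. For $R=\rho_0/M$, Proposition \ref{prop:emul} and \eqref{eq:pbound} give $\sum_i|W_i|\leq L(C\omega_k^5)^k\leq Le^{CM\Phi(k)}\leq(d/\epsilon)^{C}$.
\end{remark}

\section{Applications}\label{sec:5}

\subsection{Black--Scholes equations}

Suppose that the covariance matrix of the log-returns is at least $\varsigma^2I$ for a fixed $\varsigma>0$. In the variables $g(x_i)=\varsigma^{-1}\log x_i$, the Black--Scholes equation has the form \eqref{eq:pde}, and so do its extensions with L\'evy jumps. For a bounded payoff, Theorem \ref{thm:reg} gives $u(t)\in\cA_L(\R^d)$.

This regularity carries over to the price $v(x)=u(t,g(x_1),\dots,g(x_d))$ on a cube such as $[90,110]^d$. There we have $|g^{(i)}|\leq\Lambda^ii!$ for $i\geq1$, with $\Lambda\geq1$ independent of $d$. Expand $\nabla^kv/k!$ as in \eqref{eq:faa}. The term indexed by $(k_1,\dots,k_j)$ is obtained from $\nabla^ju/j!$ by repeating its $i$-th index $k_i$ times and multiplying the entries by numbers of size at most $\Lambda^k$. Its norm is thus at most $L^{j+1}\Lambda^k$. There are $2^{k-1}$ terms, so $v\in\cA_{2L\Lambda}$. After centering the inputs, Theorem \ref{thm:width}(d) shows that width $d^{C\log^2(1/\epsilon)}$ suffices in $L^2_\mu$ for all measurable payoffs with a given bound.

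\subsection{Physics-informed residual}

Let Assumption \ref{ass:pde} hold with $\cG=0$, and let $F$ be globally $K$-Lipschitz. Since $|\nabla^k\Delta u|\leq\sqrt d\,|\nabla^{k+2}u|$, Theorem \ref{thm:reg} shows that $u(t)$ and $d^{-1/2}\partial_tu(t)$ both lie in $\cA_L$ for $t\geq t_0$, after enlarging $L$. Let $U(t)$ be the $H^2_\mu$-orthogonal projection of $u(t)$ onto the span of the features. This is a RaNN with time-dependent output weights, and the projection commutes with $\partial_t$. Therefore
\[
\sup_{t_0\leq t\leq T}\norm{\partial_tU-\tfrac12\Delta U-F(U,\nabla U)}\leq(2\sqrt d+K)\,\mathcal E_2 .
\]
On a ball of fixed radius, an interior residual of size $\epsilon$ is thus attainable with width $(d/\epsilon)^C$.

\subsection{Extreme learning machines}

We finally show that the output weights can be computed at polynomial cost. We count arithmetic operations, scalar random draws, and evaluations of elementary functions, of $F$ and of $u(0,\cdot)$. Let $\mathcal T$ denote truncation to $[-K,K]$.

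\begin{theorem}\label{thm:elm}
Let Assumptions \ref{ass:weights} and \ref{ass:pde} hold, with $\cG=0$ and $D=B_M^d$. Assume further that $u\in C^{1,2}([0,T]\times\R^d)$, that $|F(0)|\leq K$, and that $u(0,\cdot)$, $F$ and $\nabla F$ are globally $K$-Lipschitz. For every $\epsilon\in(0,1)$ one can compute, with $(d/\epsilon)^C$ operations that include a single linear least-squares solve, a network with
\[
\E\norm{u(T)-\mathcal TU_{\widehat W}^{A,B}}^2\leq\epsilon^2 .
\]
The constant $C$ depends only on $K$, $T$ and $M$.
\end{theorem}

\begin{proof}
Constants may depend on $K$, $T$ and $M$. We use two known results. First, under the stated assumptions and after rescaling time, \cite[Theorem 1.1]{RLP} provides for each $x$ a random variable $Y(x)$ with $\E|Y(x)-u(T,x)|^2\leq\epsilon^2$, at a cost of at most $Cd^2\epsilon^{-7}$. Second, consider $J$ iid samples with inputs of law $\mu$, labels in $[-K,K]$ and regression function $f$. By \cite[Theorem 11.3]{GKKW}, the least-squares fit $\hat f$ from a linear space $V$ of dimension at most $N$ satisfies
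\[
\E\norm{\mathcal T\hat f-f}^2\leq CK^2\,\frac{N(1+\log J)}J+8\dist(f,V)^2 .
\]

Draw $x_1,\dots,x_J$ from $\mu$ and use independent labels $y_j=\mathcal TY(x_j)$. Then $|f-u(T)|\leq\epsilon$. Set $\widehat W=H^\dagger y$ with $H_{ji}=\sigma(A_i\cdot x_j+B_i)$, and let $V$ be the span of the features. By Theorem \ref{thm:upper}(ii) with $\delta=\epsilon^2$ and $k$ as in the proof of Theorem \ref{thm:width}(b), some width $N\leq(d/\epsilon)^C$ gives $\E\dist(u(T),V)^2\leq(1+K^2)\epsilon^2$. Here we used that this distance never exceeds $K$. With $J=\lceil N^2\epsilon^{-4}\rceil$, the mean squared error is at most $C\epsilon^2$. The cost is at most $CJ(d^2\epsilon^{-7}+Nd+N^2)$. Rescaling $\epsilon$ completes the proof.
\end{proof}

Only the values of $F$ near the range of $(u,\nabla u)$ matter. After multiplying $F$ by a smooth radial cutoff, the theorem therefore applies to classical solutions of the Allen--Cahn equation and of the two Hamilton--Jacobi equations in Example \ref{ex}, with bounded Lipschitz data.

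\section{Conclusion}

For semilinear parabolic equations with uniformly analytic nonlinearities, diffusion produces bounds on all derivatives that do not depend on the dimension. As a consequence, randomized tanh networks with small uniform weights overcome the curse of dimensionality on balls of fixed radius, at positive times and in mean-square Sobolev norms. On cubes of fixed side length they need width $d^{\Theta(\log^2(1/\epsilon))}$ for large $d$, and no other random feature model improves the order of this exponent in the worst case.

We have not optimized the numerical exponents in Theorem \ref{thm:upper}(ii). Our results do not cover stochastic volatility models such as the Heston model, boundary value problems, or networks that take time as an input. The training guarantee uses Monte Carlo labels. It remains open whether minimizing the nonlinear physics-informed loss achieves the same complexity.

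\end{document}
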